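# Arithmetic Limits on Canonical Cores and Known-Core Completion of Generic Low-Tucker-Rank Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core of a Tucker decomposition is defined only up to changes of basis. We ask how far polynomial equations on the core can remove this ambiguity when $k\ge2$ rank components $r_1,\dots,r_k$ are given and the other modes have combined size at least $\sum_i r_i$. The canonical core of Ashraphijuo, Aggarwal and Wang does not exist for a generic tensor, and we prove lower bounds for every replacement defined by equations. Over $\mathbb C$, we compute the exact greatest common divisor $\tau$ of the possible numbers of representatives of a generic core. If all ranks equal a prime power $r$, the least such number lies between the Hamming bound $r^k/(1+k(r-1))$ and $r^{k-1}$. Over $\mathbb R$, equations can select exactly one representative of almost every core if and only if at most one rank is even. The same number $\tau$ divides the number of complex completions, given a generic core, for every finitely completable sampling pattern of minimum size. For $k=2$ and sufficiently large dimensions, we construct a pattern that attains this bound, which is then $\gcd(r_1,r_2)$.

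**Index Terms.** Low-rank tensor completion, Tucker manifold, canonical core tensor, unique completion, torsion index.

## I. Introduction

A tensor of low Tucker rank is a core tensor multiplied by factor matrices. This representation is redundant, since a change of basis in any factor can be absorbed by the core. To count completions by solving polynomial equations, one must first remove the redundancy. For a generic rank-$r$ matrix, it suffices to set an $r\times r$ block of one factor equal to the identity [2].

Ashraphijuo, Aggarwal and Wang [1] extend this approach to tensors for which some components of the Tucker rank are given. Their analysis rests on two steps. One prescribes identity blocks in the core, in order to select a single *canonical core* from each equivalence class [1, Sec. III-B]. The other treats the core as known and solves for the factors from part of the observed entries [1, Lemma 1]. The first step fails as stated once two rank components are given (Proposition 1). We study how well either step can possibly be carried out.

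Other normal forms use ordering conditions, as in the higher-order singular value decomposition [3], or leave a unitary ambiguity [4]. For completion, it is known that one more generic linear measurement than the dimension identifies a generic point of a variety [5]. For third-order tensors with an unknown core, even this extra measurement is unnecessary [6].

The closest earlier work concerns algebraic groups. Grothendieck [7] expressed the obstruction to choosing orbit representatives through characteristic classes. The resulting *torsion index* was computed for the spin groups and other simple groups by Totaro [8], and we use the same method. Karpenko [9] studied degrees of common splitting fields of algebras. Reichstein and Youssin [10] bounded splitting degrees by means of finite abelian subgroups, an idea that we adapt to count real solutions. Cernele and Reichstein [11] studied the essential dimension of the group that acts on Tucker cores. Over $\mathbb C$, the coprimality criterion below also follows from this general theory, and the optimal number of cores for $k=2$ is implicit in Schofield's work [12]. To our knowledge, the general formula for $\tau$, the results over $\mathbb R$ and the results on minimum-size sampling patterns are new.

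Assume that $k\ge2$ ranks are given and that, as in [1], the other modes have combined size at least $\sum_i r_i$. We consider three problems.

- **Problem (i):** How few representatives of a generic complex core can polynomial equations leave?

  The greatest common divisor of the possible numbers is
  $$\tau=\gcd\left\{\frac{r_1\cdots r_k\,(s_1+\dots+s_k-k)!}{s_1!\cdots s_k!}\ :\ s_i\mid r_i\right\}.\tag{1}$$
  The minimum is at most $r_1\cdots r_k/\operatorname{lcm}(r_1,\dots,r_k)$, with equality if each prime $p$ divides at most $p$ of the ranks. It equals one exactly when the ranks are pairwise coprime.

- **Problem (ii):** What changes when only real cores are counted?

  Uniqueness almost everywhere is possible if and only if at most one rank is even. If a power of two $q\geq 2$ divides every rank, then equations that represent almost every core leave more than $q^{k-2\sqrt k}/4$ real representatives on a nonempty open set.

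- **Problem (iii):** Given a generic core, how many entries determine the tensor?

  If a pattern has exactly as many entries as there are degrees of freedom, its number of complex completions is infinite or a multiple of $\tau$. A suitable pattern with one more entry gives uniqueness. For $k=2$ and large enough dimensions, an explicit pattern attains $\tau$.

Our lower bounds on canonical cores concern equations, and do not apply if inequalities are also allowed. We make no claim about sampling rates when the core is unknown.

Section II fixes notation and examines the structure of [1]. Sections III, IV and V treat Problems (i), (ii) and (iii). Section VI compares the bounds numerically, and Section VII concludes.

## II. Background

### A. Preliminaries and Notations

Merge the modes whose ranks are not given into one mode, whose size $N$ is the product of their sizes. Number the other modes $1,\dots,k$, with sizes $n_i\ge r_i$. Throughout the paper $k\ge2$, and we adopt Assumption $B_j$ of [1]:
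$$N\ge r_1+\dots+r_k.$$
Put
$$R=\prod_i r_i,\qquad D=\sum_i(r_i-1),\qquad \Delta=\sum_i n_ir_i-k+1 .$$

A core $\mathcal C$ is an $N\times R$ matrix. Its rows $C_1,\dots,C_N$ are viewed as $k$-linear forms on $\mathbb C^{r_1}\times\dots\times\mathbb C^{r_k}$. Let $V$ be the space of cores. The unfolded tensor is
$$\mathcal U=\mathcal C\,\mathbb T,\qquad \mathbb T=\mathbf T_1\otimes\dots\otimes\mathbf T_k,$$
where $\mathbf T_i$ is an $r_i\times n_i$ matrix of full rank. The products $\mathbb T$ form an irreducible variety $\mathcal T$. Its dimension is $\Delta$, because $\mathbb T$ determines its factors up to scalars with product one.

Let $G=\{g_1\otimes\dots\otimes g_k: g_i\in GL_{r_i}\}$, a group of dimension $\sum_i r_i^2-k+1$. The *class* of $\mathcal C$ is $\mathcal CG$. The *real class* of a real core is defined with real $g_i$. The group acts on $V$ by $\mathcal C\mapsto\mathcal Cg^{-1}$, on $\mathcal T$ by $\mathbb T\mapsto g\mathbb T$, and transitively on
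$$X=\mathbb P^{r_1-1}\times\dots\times\mathbb P^{r_k-1},\qquad \dim X=D.$$

"Generic" means outside a proper algebraic subset, and "almost every" refers to Lebesgue measure on the real parameters. For a sampling pattern $\Omega$, a *completion given the core* is a $\mathbb T'\in\mathcal T$ such that $\mathcal C\mathbb T'$ and $\mathcal C\mathbb T$ agree on $\Omega$.

**Lemma 1.** *Some pattern with $\Delta+1$ entries has exactly one completion given the core, for generic $(\mathcal C,\mathbb T)$. Moreover, a generic core has trivial stabilizer in $G$.*

*Proof.* Note that $N\ge D+k\ge D+2$. Observe the entries $(x,1,\dots,1)$ for $x\le D+2$. For each mode $i$ and each $2\le a\le n_i$, also observe $(x,1,\dots,a,\dots,1)$ for $x\le r_i$, with $a$ in mode $i$. This gives $\Delta+1$ entries.

Fix any $\mathbb T$, with first column $v=v_1\otimes\dots\otimes v_k$. For a product vector $v'\ne v$, the equations $C_x(v')=C_x(v)$, $x\le D+2$, are $D+2$ independent linear conditions on $\mathcal C$. Product vectors form a variety of dimension $D+1$. Hence, for generic $\mathcal C$, every completion has first column $v$, and we may scale its factors to have first columns $v_i$.

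Every other column in mode $i$ then solves a square linear system with rows $C_x(v_1,\dots,\cdot,\dots,v_k)$, $x\le r_i$. This system is generically invertible, which proves uniqueness. Taking $n_i=r_i$ and $\mathbb T=\mathbf I$ proves the second claim. ∎

Two consequences will be used without comment. First, for generic $\mathcal C$, distinct $\mathbb T$ give distinct tensors. Indeed, equal tensors force equal row spaces of the factors, so $\mathbb T'=g\mathbb T$ with $\mathcal Cg=\mathcal C$. Second, the real points in the class of a generic real core form its real class. Indeed, if $\mathcal Cg$ is real then $g=\bar g$, and a real Kronecker product has real factors.

### B. Problem Statement and a Motivating Example

**Definition 1.** A *structure* is a set $Z\subset V$ defined by polynomial equations. It has *degree* $m$, where $1\le m<\infty$, if a generic class contains exactly $m$ points of $Z$. The least possible degree is denoted by $\mu$. A *real structure* is a set of real cores defined by real polynomial equations.

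The canonical core of [1] chooses distinct rows $x(i,s)$ and requires
$$C_{x(i,s)}(\mathbf e_1,\dots,\mathbf e_t,\dots,\mathbf e_1)=\begin{cases}1,&s=t,\\0,&s\ne t,\end{cases}\qquad 1\le i\le k,\quad 1\le s,t\le r_i,\tag{2}$$
with $\mathbf e_t$ in mode $i$.

**Proposition 1.** *A generic class contains no core satisfying (2). If the $k-1$ equations with $s=t=1$ and $i\ge2$ are removed, the resulting structure has degree $D!/\prod_i(r_i-1)!$.*

*Proof.* The solutions of (2) have codimension $\sum_i r_i^2>\dim G$, so their classes are not dense in $V$.

For the second claim, we count the $g\in G$ such that $\mathcal Cg$ satisfies the remaining equations. Let $v_i=g_i\mathbf e_1$. The equations with $t=1<s$ are $D$ generic hyperplane sections of the Segre variety $X$. They have $D!/\prod_i(r_i-1)!$ solutions $([v_1],\dots,[v_k])$.

Let $Q_i$ have rows $C_{x(i,s)}(v_1,\dots,\cdot,\dots,v_k)$. The pairs consisting of a core and a solution form a vector bundle over $X$, which is irreducible of dimension $\dim V$. At a core satisfying (2), with $v_i=\mathbf e_1$, we have $Q_i=\mathbf I$. So for a generic core, all $Q_i$ are invertible at every solution.

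Thus $Q_iv_i$ is a nonzero multiple of $\mathbf e_1$. The equation with $i=s=t=1$ fixes the scale of $v_1\otimes\dots\otimes v_k$. The others read $Q_ig_i\mathbf e_t=\mathbf e_t$ for $t\ge2$. Each solution therefore extends to exactly one $g\in G$. ∎

For ranks $(10,10)$, the repaired structure leaves $48620$ cores in a generic class. We will see that the optimum is $10$.

## III. Canonical Cores over the Complex Numbers

### A. A Divisibility Bound

For integers $1\le s_i\le r_i$, define
$$\delta(s)=\frac{(\sum_i(s_i-1))!}{\prod_i(s_i-1)!},\qquad w(s)=\delta(s)\prod_i\frac{r_i}{\gcd(r_i,s_i)}.$$
When $s_i\mid r_i$ for all $i$, the integer $w(s)$ is the one appearing in (1). Write $v_p$ for the $p$-adic valuation.

**Lemma 2.** *Let $p$ be a prime and $e_i=v_p(r_i)$. The minimum of $v_p(w(s))$ is attained at some $s$ with $s_i=p^{f_i}$, $0\le f_i\le e_i$. In particular, $\tau$ divides every $w(s)$. Moreover,*
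$$v_p(\tau)\ \ge\ \sum_i e_i-\Big\lfloor\log_p\Big(1+\sum_i(p^{e_i}-1)\Big)\Big\rfloor,\tag{3}$$
*with equality if all $e_i$ are equal.*

The proof is in Appendix A. The next lemma yields the bounds for both structures and sampling patterns.

**Lemma 3.** *Let $V'$ be a linear representation of $G$, and let $\Gamma$ be an irreducible $G$-variety with equivariant morphisms $\phi:\Gamma\to V'$ and $\psi:\Gamma\to X$. If $\phi$ is dominant and generically finite of degree $m$, then $\tau\mid m$.*

*Proof.* Let $W$ be the closure of the image of $\Gamma$ in $V'\times X$. The degree $m'$ of $W\to V'$ divides $m$. Since $W$ is invariant and has codimension $D$, it has an integral equivariant class [13] in
$$H_G^{2D}(V'\times X)=H_G^{2D}(X).$$
Restricting to a generic fiber over $V'$ shows that the image of this class in $H^{2D}(X)=\mathbb Z$ is $m'$.

Let $P$ be the stabilizer of $([\mathbf e_1],\dots,[\mathbf e_1])\in X$. It acts on the line spanned by $\mathbf e_1\otimes\dots\otimes\mathbf e_1$ and on the tangent space of each factor of $X$. This gives a surjection
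$$P\to GL_1\times\prod_i GL_{r_i-1}$$
with unipotent kernel. Hence $H_G^*(X)=H^*(BP)$ is generated over $\mathbb Z$ by the equivariant Chern classes of $\mathcal O(1,\dots,1)$ and of the tangent bundles $\mathcal E_i$ of the factors. If $h_i$ are the hyperplane classes, the images of these generators in $H^*(X)$ are
$$h=h_1+\dots+h_k,\qquad c_a(\mathcal E_i)=\binom{r_i}{a}h_i^a.$$

Consider a monomial of total degree $D$ in these classes, having degree $a_i$ in the classes of $\mathcal E_i$. It vanishes unless every $a_i<r_i$. Its factor from $\mathcal E_i$ is $u_ih_i^{a_i}$, where $u_i=\prod_l\binom{r_i}{a_{il}}$ and $\sum_l a_{il}=a_i$. Since $r_i$ divides $a\binom{r_i}{a}$ for every $a$, it divides $a_iu_i$. Setting $s_i=r_i-a_i$, we find that $r_i/\gcd(r_i,s_i)$ divides $u_i$.

The monomial evaluates to $\delta(s)\prod_i u_i$ on $X$. This is a multiple of $w(s)$, and hence of $\tau$. Thus $\tau\mid m'$. ∎

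### B. Structures and Splitting Fields

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $K=\mathbb F(V)^G$. By Lemma 1, a dense invariant open subset of $V$ is a principal $G$-bundle over a variety $\mathcal B$ with function field $K$ [14, Thm. 4.7]. Let $E$ be its generic fiber. We use three facts.

1. Over any extension of $\mathbb F$, isomorphism classes of $G$-torsors correspond naturally to tuples $(A_1,\dots,A_k)$ of central simple algebras of degrees $r_i$ with $\sum_i[A_i]=0$ in the Brauer group [11, Thm. A.1]. Let $A_i$ be the algebras of $E$. Then $E$ has a point over a field $L\supset K$ if and only if $L$ splits every $A_i$.
2. The twist $X_E$ of $X$ by $E$ is the product of the Severi–Brauer varieties of the $A_i$. It also has an $L$-point if and only if $L$ splits every $A_i$ [15].
3. The $p$-primary part of $[A_i]$ is split by an extension of degree dividing $p^{v_p}$, where $v_p=v_p(r_i)$. The same holds after any extension of $K$ [15].

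For $\mathbb F=\mathbb C$, the closure in $V$ of a closed point of $E$ of degree $m$ is a structure of degree $m$. A finite extension $L/K$ that splits all $A_i$ therefore gives a structure whose degree divides $[L:K]$.

**Theorem 1.** *The greatest common divisor of the degrees of all structures is $\tau$. Moreover, some structure has degree dividing $R/\operatorname{lcm}(r_1,\dots,r_k)$.*

*Proof.* Let $Z$ have degree $m$. Each irreducible component $Z_0$ that meets a generic class has dimension $\dim V-\dim G$. Intersections of distinct such components miss a generic class, so $m$ is the sum of their degrees. Apply Lemma 3 to $\Gamma=G\times Z_0$, with $\phi(g,z)=zg^{-1}$ and $\psi(g,z)=gx_0$ for a fixed $x_0\in X$. By Lemma 1, $\deg\phi$ is the degree of the structure $Z_0$. Hence $\tau\mid m$.

Conversely, fix a prime $p$ and take $s_i=p^{f_i}$ as in Lemma 2. The equivariant bundles $\mathcal O(1,\dots,1)$ and $\mathcal E_i$ descend to $X_E$. So $X_E$ carries the zero-cycle class
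$$h^{\sum_i(s_i-1)}\prod_i c_{r_i-s_i}(\mathcal E_i),$$
whose degree is
$$\delta(s)\prod_i\binom{r_i}{s_i}=w(s)\prod_i\binom{r_i-1}{s_i-1}.$$
The last binomial coefficients are prime to $p$ by Lucas's theorem. Some closed point of $X_E$ thus has degree of valuation at most $v_p(\tau)$. Its residue field gives a structure with the same property. As $p$ was arbitrary, the greatest common divisor is $\tau$.

Finally, for each $p$ the $p$-primary parts of the $[A_i]$ sum to zero. Split them one after another, omitting an index $i$ that maximizes $v_p(r_i)$. The omitted part is then split too. Doing this for all $p$ gives an extension of degree dividing $R/\operatorname{lcm}(r_1,\dots,r_k)$. ∎

**Corollary 1.**

1. *A prime divides $\tau$ if and only if it divides at least two ranks. Also, $\mu=1$ if and only if the ranks are pairwise coprime.*
2. *If each prime $p$ divides at most $p$ ranks, then $\mu=\tau=R/\operatorname{lcm}(r_1,\dots,r_k)$. In particular, $\mu=\tau=\gcd(r_1,r_2)$ for $k=2$.*
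3. *If all ranks equal $r$, then*
$$\tau=\prod_{p^e\,\|\,r}p^{\,ek-\lfloor\log_p(1+k(p^e-1))\rfloor}.$$
*If $r$ is also a prime power, then*
$$\frac{r^{k-1}}{k}<\frac{r^k}{1+k(r-1)}\le\tau\le\mu\le r^{k-1}.$$

*Proof.* If two of the $e_i$ are positive, then $1+\sum_i(p^{e_i}-1)<\prod_i p^{e_i}$, so the right side of (3) is positive. If at most $p$ of them are positive and $e=\max_i e_i$, then $1+\sum_i(p^{e_i}-1)<p^{e+1}$, so $v_p(\tau)\ge\sum_i e_i-e$. These two observations, Theorem 1 and the equality case of (3) give all the claims. ∎

For equal prime ranks, $\tau$ is thus the Hamming bound for single-error-correcting codes of length $k$ over $r$ symbols, rounded up to a power of $r$.

## IV. Canonical Cores over the Real Numbers

### A. Condition for Uniqueness

A structure of large degree may have few real points, so the real problem has a different answer.

**Theorem 2.** *There is a real structure that meets the real class of almost every real core in exactly one point if and only if at most one of $r_1,\dots,r_k$ is even.*

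*Proof.* Suppose that such a structure exists, and let $Z$ be its Zariski closure in $V$. This adds no real points, and every component of $Z$ has dense real points.

No component can dominate $\mathcal B$ with positive-dimensional fibers. Otherwise, at a generic real point of that component, the map to $\mathcal B$ would be a submersion with positive-dimensional real fibers, and an open set of classes would contain infinitely many real points of $Z$. Hence $Z$ has a finite degree $m$. Nonreal points in the class of a real core occur in conjugate pairs, so $m$ is odd. By Theorem 1 and Corollary 1, at most one rank is even.

Conversely, assume that at most one rank is even, and take $\mathbb F=\mathbb R$ in Section III-B. Since $\sum_i[A_i]=0$, all $2$-primary parts vanish. So some odd integer $n\ge3$ kills every $[A_i]$. We will split these classes by $n$-th roots of elements of $K$, by a descent in the spirit of [16].

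Let $K'=K(\sqrt{-1})$, and let $\zeta\in\mathbb C$ be a primitive $n$-th root of unity. The Merkurjev–Suslin theorem [15] states that the $n$-torsion of the Brauer group of a field containing $\zeta$ is generated by symbol classes $(x,y)_\zeta$. These are bimultiplicative in $x$ and $y$. Write
$$[A_i]_{K'}=\sum_l(x_{il},y_{il})_\zeta.$$
Conjugation fixes the left side, and sends $(x,y)_\zeta$ to $(\bar x,\bar y)_{\zeta^{-1}}=-(\bar x,\bar y)_\zeta$. Hence
$$2[A_i]_{K'}=\sum_l\big[(x_{il},y_{il})_\zeta-(\bar x_{il},\bar y_{il})_\zeta\big].\tag{4}$$

Let $u_1,\dots,u_s\in K^*$ list all the norms $x_{il}\bar x_{il}$ and $y_{il}\bar y_{il}$. Suppose that a field $L\supset K$ contains an $n$-th root of each. In $L(\sqrt{-1})$, we have $\bar x_{il}\equiv x_{il}^{-1}$ and $\bar y_{il}\equiv y_{il}^{-1}$ modulo $n$-th powers, so (4) vanishes there. Corestriction gives $4[A_i]_L=0$. As $n$ is odd, $[A_i]_L=0$.

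It follows that $E$ has a point $\sigma$ over
$$\Lambda=K[z_1,\dots,z_s]/(z_1^n-u_1,\dots,z_s^n-u_s),$$
which is a product of such fields $L$. Choose a real linear form $f$ on $V$ such that $f(\sigma)$ is a unit, and a unit $\theta$ that generates $\Lambda$ as a $K$-algebra. Since $G$ contains the scalars, we may replace $\sigma$ by $\theta\sigma/f(\sigma)$. Then $f(\sigma)=\theta$, so $\sigma:\operatorname{Spec}\Lambda\to E$ is a closed immersion.

Let $Z$ be the closure of its image in $V$. Over a dense open subset of $\mathcal B$, it is isomorphic to the cover defined by $z_l^n=u_l$. Every real number has exactly one real $n$-th root. Thus $Z$ has exactly one real point in almost every real class. ∎

### B. An Exponential Lower Bound for Even Ranks

Let $\nu=ek$, and write $x\in\mathbb F_2^\nu$ as $(x_1,\dots,x_k)$ with $x_i\in\mathbb F_2^e$.

**Lemma 4.** *For $e\ge1$, there is a symmetric $\nu\times\nu$ matrix $\Theta$ over $\mathbb F_2$ with zero diagonal and the following property. Every subspace on which all the forms*
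$$\omega_i(x,y)=x_i\cdot(\Theta y)_i+y_i\cdot(\Theta x)_i,\qquad 1\le i\le k,$$
*vanish has dimension less than $2e\sqrt k+2$.*

The proof is in Appendix B.

**Theorem 3.** *Suppose that $q=2^e\ge2$ divides every rank, and that the real structure $Z$ meets the real class of almost every real core. Then there is a nonempty open set of real cores whose real classes contain more than $q^{k-2\sqrt k}/4$ points of $Z$.*

*Proof.* We construct a core over a field of Puiseux series whose representative in $Z$ must have many real Galois conjugates.

*Step 1: a finite subgroup.* Write $\mathbb R^{r_i}=(\mathbb R^2)^{\otimes e}\otimes\mathbb R^{r_i/q}$, so that there are $\nu$ two-dimensional factors in all. Let $\mathsf X_l$ and $\mathsf Z_l$ act on the $l$-th of them by the coordinate swap and by $\operatorname{diag}(1,-1)$. The matrices $\mathsf X_l\prod_m\mathsf Z_m^{\Theta_{ml}}$ are commuting real involutions in $G$, namely the stabilizers of a graph state [17]. They define a homomorphism $\rho:\mathbb F_2^\nu\to G$ with
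$$\rho(x)=\pm\rho_1(x)\otimes\dots\otimes\rho_k(x),\qquad \rho_i(x)\rho_i(y)=(-1)^{\omega_i(x,y)}\rho_i(y)\rho_i(x).\tag{5}$$

*Step 2: transfer to Puiseux series.* Suppose the conclusion fails. A semialgebraic set with empty interior lies in a hypersurface. So there is a nonzero real polynomial $f$ such that every real core with $f\ne0$ has trivial stabilizer, and its class contains at least one and at most $q^{k-2\sqrt k}/4$ real points of $Z$. By Tarski's transfer principle, the same holds over the real closed field
$$\bigcup_M F_M,\qquad F_M=\mathbb R((t_1^{1/M}))\cdots((t_\nu^{1/M})).$$

Take a real core with $f\ne0$, and decompose it as $\sum_{\chi\in\{0,1\}^\nu}\mathcal C_\chi$, where $\mathcal C_\chi\rho(x)=(-1)^{\chi\cdot x}\mathcal C_\chi$. Put
$$\mathcal C=\sum_\chi t_1^{\chi_1/2}\cdots t_\nu^{\chi_\nu/2}\,\mathcal C_\chi .$$
Setting every $t_l^{1/2}=1$ shows that $f(\mathcal C)\ne0$. Hence some $z=\mathcal Cg$ lies in $Z$, where the factors $g_i$ have entries in $F_M$ for an even $M$.

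*Step 3: real conjugates.* The group $A=(\mathbb Z/M)^\nu$ acts on $F_M(\sqrt{-1})$, fixing $\mathbb C$ and multiplying the $t_l^{1/M}$ by $M$-th roots of unity. Write $\tilde\sigma$ for the reduction of $\sigma\in A$ modulo $2$. Then $\sigma(\mathcal C)=\mathcal C\rho(\tilde\sigma)$, so
$$\sigma(z)=\mathcal C\rho(\tilde\sigma)\sigma(g)$$
lies in the class of $\mathcal C$. It also satisfies the equations of $Z$.

Let $A_0$ be the stabilizer of $z$, and let $H$ be its image in $\mathbb F_2^\nu$. The complex conjugate of $\sigma(z)$ is $(-\sigma)(z)$. Thus $\sigma(z)$ is real exactly when $2\sigma\in A_0$, and the number of distinct real conjugates is
$$|(A/A_0)[2]|=|A/(A_0+2A)|=2^{\nu-\dim H}.$$

*Step 4: bounding $H$.* For $\sigma\in A_0$, triviality of the stabilizer of $\mathcal C$ gives $\rho(\tilde\sigma)\sigma(g)=g$. So $\rho_i(\tilde\sigma)\sigma(g_i)$ is a scalar multiple of $g_i$.

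Let $v\ne0$ be the coefficient vector of the lexicographically lowest monomial in the first column of $g_i$. Applying $\sigma$ only multiplies this coefficient by a root of unity. Comparing lowest terms shows that $v$ is an eigenvector of $\rho_i(x)$ for every $x\in H$. Anticommuting invertible matrices have no common eigenvector, so by (5) every $\omega_i$ vanishes on $H$.

Lemma 4 now gives $2^{\nu-\dim H}>q^{k-2\sqrt k}/4$, contradicting Step 2. ∎

## V. Finite and Unique Completability Given the Core Tensor

### A. A Lower Bound for Every Minimum-Size Pattern

Finite completability given the core requires at least $\Delta$ entries. For uniqueness, Assumption $A_j^+$ of [1] uses $\sum_i n_i(r_i+1)$ entries.

**Theorem 4.** *Let $|\Omega|=\Delta$, and suppose that a generic pair $(\mathcal C,\mathbb T)$ has a finite number $m$ of complex completions given the core. Then $\tau\mid m$. If at least two ranks are even, almost every real pair has a second real completion.*

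*Proof.* Apply Lemma 3 to $\Gamma=V\times\mathcal T$ and $V'=V\times\mathbb C^\Omega$, with $G$ acting trivially on $\mathbb C^\Omega$. Let
$$\phi(\mathcal C,\mathbb T)=(\mathcal C,(\mathcal C\mathbb T)_\Omega),$$
and let $\psi$ record the lines spanned by the first columns of the factors. We restrict to the invariant open set where these columns are nonzero. Both maps are equivariant. The map $\phi$ is generically finite between varieties of equal dimension, so it is dominant, and its degree is $m$. Hence $\tau\mid m$.

If two ranks are even, then $m$ is even. For a generic real pair, nonreal completions occur in conjugate pairs. The number of real completions is therefore even, and $\mathbb T$ is one of them. ∎

**Corollary 2.** *The least number of entries for generic unique completability given the core is exactly $\sum_i n_ir_i-k+2$ in two cases: over $\mathbb C$ if the ranks are not pairwise coprime, and over $\mathbb R$ if at least two ranks are even.*

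*Proof.* Lemma 1 gives a pattern of this size, which is $\Delta+1$. If $\phi$ is not generically finite, the constant rank theorem gives infinitely many completions over either field. Otherwise a smaller pattern has exactly $\Delta$ entries, and Theorem 4 and Corollary 1 apply. ∎

### B. An Optimal Pattern for Two Rank Components

**Theorem 5.** *Let $k=2$, $r_1=a\le b=r_2$ and $\gamma=\gcd(a,b)$. Assume also that $n_1\ge ab/\gamma$ and $N\ge(a+1)b/\gamma$. Then some pattern with $\Delta$ entries has exactly $\gamma$ complex completions given the core, for generic $(\mathcal C,\mathbb T)$. No pattern of this size has fewer.*

*Proof.* Since $\tau=\gamma$, Theorem 4 reduces the task to finding a pattern with at most $\gamma$ completions. View the rows of the core as $a\times b$ matrices.

*Step 1: the pattern.* Put $\ell=ab/\gamma$. Partition $\{1,\dots,\ell\}$ into consecutive intervals $I$ of length $a$, and also into consecutive intervals $J$ of length $b$. Each $I$ meets one or two intervals $J$. Call them $J(I)$ and $J'(I)$, with $J(I)=J'(I)$ if there is only one.

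Choose a multiple $\beta\in(0,\ell]$ of $b$ with $\beta\equiv\gamma\pmod a$. Let $I_0=(\beta-\gamma,\beta-\gamma+a]$, and label the intervals so that $J(I_0)=(\beta-b,\beta]$.

Give each $J$ its own column $h_J$ of $\mathbf T_2$. Give each $I$ its own $a+1$ rows $C_{I,0},\dots,C_{I,a}$ of the core, and let $S_I$ consist of the columns of $\mathbf T_1$ indexed by $I$. Set
$$H_I=[\,C_{I,1}h_{J(I)},\dots,C_{I,a}h_{J(I)}\,].$$
Observe all entries of
$$Y_I=S_I^{\top}H_I\qquad\text{and}\qquad y_I=S_I^{\top}C_{I,0}h_{J'(I)},$$
except the first entry of $y_{I_0}$. These are $\ell a+\ell-1$ entries of $\mathcal U$.

For every other column $s$ of $\mathbf T_1$, observe $s^\top H_{I_0}$. For every other column $u$ of $\mathbf T_2$, observe $s_1^\top C_xu$ for $x\le b$, where $s_1$ is the first column of $\mathbf T_1$. The total is $an_1+bn_2-1=\Delta$.

*Step 2: an eigenvalue problem.* Suppose the $Y_I$ are invertible, and mark the quantities of any completion with primes. Then $y_I'=y_I$ for $I\ne I_0$, and $y'_{I_0}=y_{I_0}+\lambda\mathbf e_1$ for some $\lambda$. Eliminating $S_I'$ gives
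$$H_I'Y_I^{-1}y_I'-C_{I,0}h'_{J'(I)}=0\qquad\text{for every }I.$$
This is an $\ell\times\ell$ linear system $(L_0+\lambda L_1)h'=0$ in the nonzero stacked vector $h'=(h'_J)_J$. Its block $(I,J)$ vanishes unless $I\cap J\ne\emptyset$, and $L_1$ is supported on the block $(I_0,J(I_0))$.

The first $\beta-\gamma$ rows are supported on the first $\beta$ columns. In any nonzero term of the determinant, only $\gamma$ of these columns remain for the other rows. Therefore
$$\deg_\lambda\det(L_0+\lambda L_1)\le\gamma.\tag{6}$$

*Step 3: the zero at $\lambda=0$ is generically simple.* It suffices to give one example with invertible $Y_I$. Take $S_I=\mathbf I$, and let $h$ be the all-ones vector. Let $Q$ be the Laplacian of the path on $1,\dots,\ell$. Two consecutive indices always share an interval $I$ or an interval $J$, so $Q$ is supported on the permitted blocks.

If $J(I)\ne J'(I)$, take $C_{I,1}=Q_{I,J(I)}$ and $C_{I,0}=-Q_{I,J'(I)}$. Then $C_{I,1}h_{J(I)}$ has an entry $\pm1$ at the boundary between the two intervals. If $J(I)=J'(I)$, take any $C_{I,1}$ with $C_{I,1}h_{J(I)}\ne0$, and put $C_{I,0}=C_{I,1}-Q_{I,J(I)}$. In both cases, choose $C_{I,2},\dots,C_{I,a}$ to make $H_I$ invertible.

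Since $Qh=0$, we get $Y_I^{-1}y_I=\mathbf e_1$ and $L_0=Q$. The adjugate of $Q$ is $hh^\top$ by the matrix-tree theorem, and $L_1h$ is a standard basis vector. The derivative of the determinant at zero is therefore $h^\top L_1h=1$.

*Step 4: counting.* For a generic pair, Step 3 gives $\ker L_0=\mathbb Ch$. A completion with $\lambda=0$ can thus be scaled to have $h'=h$. The $Y_I$ then determine the $S'_I$, and generically invertible linear systems determine the other columns. So $\mathbb T$ is the only completion with its value of the omitted entry.

As $\lambda$ takes finitely many values, $\mathbb T$ is an isolated completion, and $\phi$ is generically finite and dominant. The pairs excluded above lie in a subvariety of smaller dimension, which a generic fiber avoids. Hence distinct completions have distinct values of $\lambda$. By (6), there are at most $\gamma$ of them. ∎

In particular, under the assumptions of Theorem 5, unique complex completion from $\Delta$ entries is possible if and only if the two ranks are coprime.

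## VI. Numerical Comparisons

The table compares the repaired structure of Proposition 1 with the bounds of Theorem 1. The last column follows from Theorem 2.

| Ranks | Repaired structure of [1] | Lower bound $\tau$ | Upper bound on $\mu$ | Unique real core possible |
|---|---|---|---|---|
| $(2,3)$ | 3 | 1 | 1 | yes |
| $(10,10)$ | 48620 | 10 | 10 | no |
| $(3,4,5)$ | 1260 | 1 | 1 | yes |
| $(5,5,5)$ | 34650 | 25 | 25 | yes |
| $(3,3,3,3)$ | 2520 | 9 | 27 | yes |
| seven ranks equal to $2$ | 5040 | 16 | 64 | no |

When all ranks equal a fixed prime power $r$, the repaired structure has degree $k^{(r-1)k(1+o(1))}$. By Corollary 1, this can be reduced to $r^{k-1}$ or less, and any further gain is smaller than a factor of $k$.

## VII. Conclusions

Under the size assumption of [1], the existence of a unique canonical core defined by equations depends on the arithmetic of the ranks. For generic cores, it exists over $\mathbb C$ exactly when the ranks are pairwise coprime, and over $\mathbb R$ exactly when at most one is even. The integer $\tau$ is the exact divisibility obstruction for complex cores. It also divides the number of completions of every finitely completable minimum-size pattern, given a generic core.

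Three questions remain open. We have not determined $\mu$ in general when a prime $p$ divides more than $p$ ranks. We do not know whether sampling patterns can attain $\tau$ in general for $k\ge3$. Finally, we have not proved an upper bound matching Theorem 3.

## Appendix A: Proof of Lemma 2

Given $s$, let $f_i=\min\{e_i,v_p(s_i)\}$ and $s_i'=p^{f_i}$. Adding $s_i'-1$ and $s_i-s_i'$ in base $p$ causes no carry, so $\binom{s_i-1}{s_i'-1}$ is prime to $p$. The multinomial coefficient
$$\delta(s)\prod_i\binom{s_i-1}{s_i'-1}=\frac{(\sum_i(s_i-1))!}{\prod_i(s_i'-1)!\,(s_i-s_i')!}$$
is a multiple of $\delta(s')$. Also, $\gcd(r_i,s_i)$ and $\gcd(r_i,s_i')$ both have valuation $f_i$. Hence $v_p(w(s))\ge v_p(w(s'))$, which proves the first two claims.

Let $b=\sum_i(p^{f_i}-1)$. Its digit sum in base $p$ equals $\lambda(p-1)$ for an integer $\lambda$. Legendre's formula gives
$$v_p(b!)=\frac{b}{p-1}-\lambda,\qquad \sum_i v_p(s_i'!)=\frac{b}{p-1}.$$
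Thus $v_p(w(s'))=\sum_i e_i-\lambda$. A number with digit sum $\lambda(p-1)$ is at least $p^\lambda-1$, and $b\le\sum_i(p^{e_i}-1)$. This proves (3).

Now suppose all $e_i$ equal $e$. The case $e=0$ is immediate. Otherwise, let $\lambda=\lfloor\log_p(1+k(p^e-1))\rfloor$. The remainder of $p^\lambda-1$ modulo $p^e-1$ is $p^f-1$, where $f=\lambda\bmod e$. Since $p^\lambda-1\le k(p^e-1)$, we can write $p^\lambda-1=\sum_{i=1}^k(p^{f_i}-1)$ with $f_i\in\{0,f,e\}$. This choice gives equality in (3). ∎

## Appendix B: Proof of Lemma 4

We use a first-moment argument. For $e=1$, it is closely related to bounds on independent sets in vertex-minors of random graphs [18].

Let $h=\lceil2e\sqrt k+2\rceil$. We may assume $h\le\nu$. Choose $\Theta$ uniformly among the symmetric matrices with zero diagonal.

Suppose all $\omega_i$ vanish on an $h$-dimensional subspace $H$. Then $\{(x_i,(\Theta x)_i):x\in H\}$ is isotropic in the symplectic space $\mathbb F_2^{2e}$, so it lies in a Lagrangian subspace $L_i$. The graph of $\Theta|_H$ is therefore an $h$-dimensional subspace of the $\nu$-dimensional space $\bigoplus_i L_i$.

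There are $\prod_{l=1}^e(2^l+1)\le2^{2e^2}$ choices for each $L_i$, and fewer than $4\cdot2^{h(\nu-h)}$ choices for the subspace. A given subspace is the graph of a restriction of $\Theta$ with probability at most $2^{-h(\nu-h)-h(h-1)/2}$. Indeed, in a basis extending one of $H$, it prescribes $h(\nu-h)+h(h-1)/2$ independent coefficients of a uniform alternating form.

The total probability is thus less than $2^{2+2e^2k-h(h-1)/2}$. This is less than one, because $h(h-1)/2\ge2e^2k+3e\sqrt k+1$. So for some $\Theta$, every subspace on which all $\omega_i$ vanish has dimension at most $h-1<2e\sqrt k+2$. ∎
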